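\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PZ}{\mathrm{PZ}}

\begin{document}
\title{How to zoom in on a stationary point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck and Mikulincer showed that $O(\sqrt{\log(1/\eps)/\eps})$ function values suffice to find an $\eps$-stationary point of a smooth function on the unit square. Hollender and Zampetakis simplified their argument and removed the logarithm. Both proofs confine a gradient flow to a shrinking rectangle, and maintain a certificate that it cannot escape.

We give a shorter proof, with neither a flow nor a certificate. After one round of queries, a quadratic penalty and a change of scale turn the problem with accuracy $\eps$ into the \emph{same problem} with accuracy $6\eps/5$. The bound $600/\sqrt{\eps}$ follows by induction. In dimension $d$ the same argument gives parallel depth $O(\log(d/\eps))$ and total work $d^{O(d)}\eps^{-(d-1)/2}$.
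\end{abstract}

\section{Introduction}
Let $f:[0,1]^d\to\R$ be differentiable with a $1$-Lipschitz gradient. We call such a function \emph{smooth}, and we ask how many of its values must be queried to find an $\eps$-stationary point. For $d=2$, \citet{Vav93} placed the deterministic complexity between $\Omega(1/\sqrt\eps)$ and $O(1/\eps)$. The main theorem of \citet{BM20} shows that the lower bound has the right exponent: one can find a $4\eps$-stationary point deterministically with fewer than $10^5\sqrt{\log(1/\eps)/\eps}$ queries. Their algorithm, gradient flow trapping, combines a subroutine that shrinks a rectangle with a second one that repairs its edges.

The simplest proof of this theorem that we know of is due to \citet[Section 4]{HZ25}, who dispense with the second subroutine and obtain $O(1/\sqrt\eps)$. They maintain a rectangle $R_t$, a point $x_t$ and a slope $\eps_t$ such that
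\begin{equation}\label{eq:old}
f(w)>f(x_t)-\eps_t\|w-x_t\|
\end{equation}
for all $w$ on the edges of $R_t$ created by the cuts. Their argument has five parts: a gradient flow shows that \eqref{eq:old} places a solution in $R_t$; an estimate extends \eqref{eq:old} from a net to a whole edge, with a larger slope; a case analysis updates $(R_t,x_t)$; the meshes are scheduled so that both the slope increments and the costs are summable; and a solution is extracted from the last rectangle. The invariant \eqref{eq:old} also underlies the later algorithms of \citet{ZHTS25} and \citet{SB26}. This raises a question: \textbf{must the analysis keep track of the earlier cuts at all?}

We show that it need not, if one modifies the function along with the domain. The resulting algorithm, \emph{penalize and zoom} (PZ), makes one round of queries and then calls itself on another smooth function on the unit square. Its analysis is a single induction, whose hypothesis is the statement of the theorem.

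\subsection{Approximate stationarity}
We write $z=(z^1,\dots,z^d)$, and $\|\cdot\|$ for the Euclidean norm. A unit vector $e$ is \emph{feasible} at $z\in[0,1]^d$ if $e^i\ge0$ whenever $z^i=0$, and $e^i\le0$ whenever $z^i=1$. The point $z$ is \emph{$\eps$-stationary} for $f$ if
\[
\nabla f(z)\cdot e\ge-\eps\qquad\text{for every unit vector $e$ feasible at $z$.}
\]
At an interior point this says $\|\nabla f(z)\|\le\eps$. By a first order expansion at $z$, it is equivalent to the definition of \citet{BM20}, which requires for each $\eps'>\eps$ that $f(z)\le f(w)+\eps'\|w-z\|$ for all $w\in[0,1]^d$ close enough to $z$.

\subsection{Query model}
A query at $w\in[0,1]^d$ returns $f(w)$. Queries may be grouped into rounds, each chosen from the answers to earlier rounds. The number of rounds is the \emph{depth}, and the number of queries is the \emph{total work}. The \emph{best point} of a finite set is the one with the smallest value of $f$. All ties are broken by a fixed rule, so our algorithm is deterministic.

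\subsection{Complexity bounds for PZ}
To make the induction work, we also ask that the output be no worse than a given point.

\begin{theorem}\label{thm:main}
Let $d=2$ and $0<\eps\le4$. For every smooth $f$ and every $x\in[0,1]^2$, the algorithm $\PZ(f,x,\eps)$ of Section~\ref{sec:formal} returns an $\eps$-stationary point $z$ with $f(z)\le f(x)$, using at most $600/\sqrt\eps$ queries.
\end{theorem}

In particular a $4\eps$-stationary point costs at most $300/\sqrt\eps$ queries. This gives the guarantee of \citet[Theorem 1]{BM20}, in the same model and without the logarithm.\footnote{Their bound tends to $0$ as $\eps\to1$, and is meant for $\eps$ away from $1$. It exceeds $300/\sqrt\eps$ for all $\eps\le0.9999$. For $\eps\ge1/4$, running $\PZ(f,x,4\eps)$ from a corner $x$ takes only four queries.} The same proof yields a stronger form of their Theorem 2, which has depth $O(d^2\log(d/\eps))$ and total work $d^{O(d)}(\log(1/\eps)/\eps)^{(d-1)/2}$.

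\begin{theorem}\label{thm:highdim}
Let $d\ge2$ and $0<\eps\le1$. An $\eps$-stationary point of a smooth function on $[0,1]^d$ can be found in depth $1+\lceil\log_{6/5}(\sqrt d/\eps)\rceil$ and total work at most $37d\,(12d^{3/4}/\sqrt\eps)^{d-1}$.
\end{theorem}

The powers of $\eps$ in both query bounds were already obtained by \citet{HZ25}. Our contribution is the proof, and several of its ingredients are borrowed. Querying a separator and keeping the side of the best point is the method of \citet{LTT89} for local search on graphs. The pair of parallel cuts and the quadratic error of a net (Lemma~\ref{lem:net}) come from \citet{BM20}. Cutting at the thirds, and giving up a summable amount of accuracy over the scales, come from \citet{HZ25}. \citet{ZHTS25} cut all coordinates in one round. \citet{SB26}, who treat Lipschitz Hessians, use nested cubes and already avoid the flow, by comparing feasible directions on a subcube and on the cube while maintaining \eqref{eq:old}. Finally, quadratic penalties centered at successive approximate minimizers are the device behind the variational principle of \citet{BP87} and the recursive regularization of \citet{AZ18}. The step that we have not seen elsewhere is the use of such a penalty to reduce this problem to itself.

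\subsection{Paper organization}
Section~\ref{sec:basic} contains two short lemmas, and Section~\ref{sec:informal} explains the idea informally. Section~\ref{sec:formal} defines the algorithm and proves both theorems. Section~\ref{sec:discussion} compares the argument with the earlier ones. No result from the literature is used in the proofs.

\section{Two consequences of smoothness}\label{sec:basic}
Integrating the gradient of a smooth $f$ along a segment gives the usual inequality
\begin{equation}\label{eq:smooth}
f(a)\le f(w)+\nabla f(w)\cdot(a-w)+\tfrac12\|a-w\|^2 .
\end{equation}
Its first consequence is that the problem is easy when $\eps$ is large.

\begin{lemma}\label{lem:base}
For any $x\in[0,1]^d$, the best point $z$ of $G=\prod_{i=1}^d\{0,x^i,1\}$ is $\frac{\sqrt d}{2}$-stationary and satisfies $f(z)\le f(x)$.
\end{lemma}

\begin{proof}
Since $x\in G$ we have $f(z)\le f(x)$. If $z^i<1$, then increasing $z^i$ by $t=1-z^i\in(0,1]$ gives another point of $G$. So \eqref{eq:smooth} yields $0\le t\,\partial_if(z)+t^2/2$, and $\partial_if(z)\ge-1/2$. Likewise $\partial_if(z)\le1/2$ if $z^i>0$. Hence $\nabla f(z)\cdot e\ge-\frac12\sum_i|e^i|\ge-\sqrt d/2$ for every feasible unit vector $e$.
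\end{proof}

The second consequence concerns nets. Let $W$ be the set of points of $[0,1]^d$ with some coordinate in $\{\frac13,\frac23\}$. Let $N_n\subset W$ consist of the points with one coordinate in $\{\frac13,\frac23\}$ and all the others in $\{0,\frac1n,\dots,1\}$. Thus $|N_n|\le2d(n+1)^{d-1}$.

\begin{lemma}\label{lem:net}
For every $w\in W$ one has $\min_{N_n}f\le f(w)+\frac{d-1}{8n^2}$.
\end{lemma}

\begin{proof}
If $w=(1-t)a+tb$ with $t\in[0,1]$, then averaging \eqref{eq:smooth} for $a$ and for $b$ cancels the linear terms:
\[
\min\{f(a),f(b)\}\le(1-t)f(a)+tf(b)\le f(w)+\tfrac{t(1-t)}2\|a-b\|^2\le f(w)+\tfrac18\|a-b\|^2 .
\]
So any one coordinate of any point can be rounded, up or down, to a multiple of $1/n$ while increasing $f$ by at most $1/(8n^2)$. Keep a coordinate of $w$ that lies in $\{\frac13,\frac23\}$, and round the other $d-1$ in turn.
\end{proof}

\section{From Lemma~\ref{lem:base} to a recursion}\label{sec:informal}
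This section is only motivation. In view of Lemma~\ref{lem:base} we would like to increase $\eps$, and zooming does so. Restrict $f$ to a square of side $2/3$, stretch that square to unit size, and multiply the values by $9/4$. The new function is smooth, and its gradients are $3/2$ times larger. Hence it is enough to solve the new problem with accuracy $3\eps/2$.

The difficulty is that the answer may lie on a new edge, and be stationary only because that edge blocks the way down. To prevent this, we query a net on $W$ with mesh of order $\sqrt\eps$, let $y$ be the best point seen, and zoom toward the corner nearest to $y$ (Figure~\ref{fig:zoom}). By Lemma~\ref{lem:net}, the values on the new edges are at most $O(\eps)$ below $f(y)$. These edges are at distance at least $1/6$ from $y$, so a penalty of order $\eps\|\cdot-y\|^2$ lifts them strictly above $f(y)$. An answer that is no worse than $y$ then cannot lie on them.

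The gain from zooming pays for the penalty. To make room for its curvature we multiply the values by $2$ instead of $9/4$, so that gradients grow by $4/3$. To make room for its gradient we ask for accuracy $6\eps/5$ instead of $4\eps/3$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.7]
\fill[red!12] (0,0) rectangle (4,4);
\draw (0,0) rectangle (6,6);
\draw[dashed] (3,0)--(3,3)--(0,3);
\foreach \c in {2,4}{
  \draw[gray] (\c,0)--(\c,6) (0,\c)--(6,\c);
  \foreach \t in {0,0.5,...,6}{
    \fill (\c,\t) circle (1.5pt);
    \fill (\t,\c) circle (1.5pt);}}
\draw[red,very thick] (4,0)--(4,4)--(0,4);
\fill[blue] (2,1) circle (4pt) node[left] {$y$};
\fill (0,0) circle (3pt) node[left] {$v$};
\end{tikzpicture}
\caption{The net on $W$ and the square that is kept (shaded). The point $y$ lies in the dashed quadrant, away from the two new edges (red).}
\label{fig:zoom}
\end{figure}

\section{Penalize and zoom}\label{sec:formal}
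Let $d=2$. The algorithm $\PZ(f,x,\eps)$ is as follows.
\begin{enumerate}
\item If $\eps\ge1$, return the best point of $\prod_i\{0,x^i,1\}$.
\item Otherwise let $n=\lceil10/\sqrt\eps\rceil$, let $y$ be the best point of $N_n\cup\{x\}$, and let $v$ be a corner of the square nearest to $y$. For $u$ in the unit square define
\[
\varphi(u)=v+\tfrac23(u-v),\qquad
h(u)=2\Big(f(\varphi(u))+\frac{\eps}{20}\|\varphi(u)-y\|^2\Big).
\]
\item Compute $u=\PZ\big(h,\varphi^{-1}(y),\frac65\eps\big)$ and return $z=\varphi(u)$.
\end{enumerate}
The image of $\varphi$ is the square of side $2/3$ at the corner $v$. It contains $y$, because $|y^i-v^i|\le1/2$ for each $i$. A query to $h$ is answered with one query to $f$.

\subsection{Analysis of PZ}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on the least integer $k\ge0$ with $(6/5)^k\eps\ge1$, for all $f$ and $x$ at once. If $k=0$, the algorithm makes at most nine queries and Lemma~\ref{lem:base} applies. Now let $\eps<1$.

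\medskip\noindent\emph{The induction hypothesis applies to $h$.} The gradient
\begin{equation}\label{eq:grad}
\nabla h=\frac43\Big((\nabla f)\circ\varphi+\frac{\eps}{10}(\varphi-y)\Big)
\end{equation}
is Lipschitz with constant at most $\frac43\cdot\frac{11}{10}\cdot\frac23<1$, so $h$ is smooth. Therefore $u$ is $\frac65\eps$-stationary for $h$, and $h(u)\le h(\varphi^{-1}(y))$. The last inequality reads
\begin{equation}\label{eq:descent}
f(z)+\frac{\eps}{20}\|z-y\|^2\le f(y).
\end{equation}
In particular $f(z)\le f(y)\le f(x)$.

\medskip\noindent\emph{The point $z$ is not on a new edge.} Suppose that $|u^i-v^i|=1$ for some $i$. Then $|z^i-v^i|=\frac23$, so $z\in W$ and $\|z-y\|\ge\frac23-\frac12=\frac16$. By \eqref{eq:descent} and Lemma~\ref{lem:net},
\begin{equation}\label{eq:edge}
f(z)+\frac{\eps}{720}\le f(y)\le\min_{N_n}f\le f(z)+\frac{\eps}{800},
\end{equation}
a contradiction.

\medskip\noindent\emph{The point $z$ is $\eps$-stationary.} We have just shown that $u^i\in\{0,1\}$ forces $u^i=v^i$, and then $z^i=u^i$. So every unit vector $e$ that is feasible at $z$ is feasible at $u$. By \eqref{eq:grad} and $\|z-y\|\le\frac23\sqrt2<1$,
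\begin{equation}\label{eq:stat}
\nabla f(z)\cdot e=\frac34\nabla h(u)\cdot e-\frac{\eps}{10}(z-y)\cdot e\ge-\frac34\cdot\frac65\,\eps-\frac{\eps}{10}=-\eps .
\end{equation}

\medskip\noindent\emph{The number of queries.} Step 2 makes at most $4(n+1)+1\le49/\sqrt\eps$ queries. By induction, step 3 makes at most $600/\sqrt{6\eps/5}\le550/\sqrt\eps$. The sum is less than $600/\sqrt\eps$.
\end{proof}

\subsection{Generalization to higher dimensions}
On $[0,1]^d$ we run the same algorithm with one change: in step 2 we take $n=\lceil10\sqrt{d/\eps}\,\rceil$.

\begin{proof}[Proof of Theorem~\ref{thm:highdim}]
The same induction shows that $\PZ(f,x,\eps)$ returns an $(\eps\sqrt d)$-stationary point $z$ with $f(z)\le f(x)$. Indeed, the base case is Lemma~\ref{lem:base}, and \eqref{eq:grad} and \eqref{eq:descent} are unchanged. The contradiction \eqref{eq:edge} holds because $(d-1)/(8n^2)\le\eps/800$. In \eqref{eq:stat} both terms of the lower bound are multiplied by $\sqrt d$, the first by the induction hypothesis and the second because $\|z-y\|\le\sqrt d$.

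We therefore call $\PZ(f,x,\eps/\sqrt d)$ with any $x$. Each level of the recursion is one round of queries, and level $k\ge0$ has accuracy parameter $\eta_k=(6/5)^k\eps/\sqrt d$. This gives the stated depth. A level with $\eta_k<1$ makes at most
\[
2d(n+1)^{d-1}+1\le3d\Big(12\sqrt{d/\eta_k}\Big)^{d-1}\le3d\Big(\frac{11}{12}\Big)^k\Big(\frac{12d^{3/4}}{\sqrt\eps}\Big)^{d-1}
\]
queries, where we used $\sqrt{5/6}\le11/12$ and $d\ge2$. These bounds sum to at most $36d\,(12d^{3/4}/\sqrt\eps)^{d-1}$. The last level adds at most $3^d\le d\,12^{d-1}$ queries.
\end{proof}

\section{Discussion}\label{sec:discussion}
We close with three comments on the argument.
\begin{enumerate}
\item The earlier cuts never appear in the proof. The recursive call treats all four edges of its square as true constraints, and its caller rules out the two that it created, by \eqref{eq:edge}. This replaces the invariant \eqref{eq:old} and its update. No existence lemma or final extraction is needed, since the call returns the point itself. Since every call has the same form, no schedule of meshes and slopes is needed either.
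\item Smoothness enters only through the upper bound \eqref{eq:smooth}. If a differentiable $f$ satisfies \eqref{eq:smooth}, then so does $h$, because the quadratic term is multiplied by $2(1+\frac{\eps}{10})\cdot\frac49<1$. Both theorems therefore hold for all such $f$, with no bound on negative curvature.
\item In the plane, Theorem~\ref{thm:main} matches the deterministic lower bound of \citet{Vav93} up to a constant. For $d\ge4$ the interest of Theorem~\ref{thm:highdim} is its depth, since sequential methods such as the cut and flow algorithm of \citet{BM20} use fewer queries. We refer to \citet{OPW26} for recent results on the optimal exponents when $d\ge3$.
\end{enumerate}

\end{document}
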